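\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rearranging the ReLU Riesz basis\\ beyond smoothness one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schneider, Ullrich, and Vyb\'\i ral proved that a piecewise linear analogue of the trigonometric system
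is a Riesz basis of the periodic Sobolev spaces $W^s([0,1]^d)$ for $0\le s<1$. Its elements belong to $W^s$
for all $s<3/2$, and we ask whether they form a basis in the remaining range if they are taken in a different order.
They do. For every $\theta>1$ we construct one permutation of the dilation factors, postponing no term by more than
the factor $\theta$, which makes the system a Schauder basis of $W^s([0,1]^d)$ for all $0\le s<3/2$ and all $d$.
The constants do not depend on $d$, and the partial sums have the optimal order of approximation.
For $s\ge1$ the rearrangement is necessary: in the natural order, truncation at frequency $R$ loses an unbounded factor,
which is of the exact order $\sqrt{\log\log R}$ for $s=1$. The same permutation turns the square waves
$\operatorname{sign}\sin(\pi kx)$ into a conditional basis of $L_2([0,1])$.
As an application, we extend the nonlocal construction of ReLU networks from $s<1$ to $s<3d/2$.

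\medskip

{\em MSC2020 Math Subject Classifications:} 42C15, 46B15, 41A25, 11A25, 68T07.
\end{abstract}

\section{Introduction}

Let $\CalC$ be the $1$-periodic function with $\CalC(x)=1-4|x|$ for $|x|\le1/2$, and let $\CalS(x):=\CalC(x-1/4)$.
These triangle waves were proposed in \cite{DD} as substitutes for cosine and sine, because
artificial neural networks (ANNs) with the ReLU activation function compute their dilates exactly, at logarithmic depth.
Write $\Z^d_>$ for the set of non-zero integer vectors whose first non-zero entry is positive, and put
\[
\cR_d:=\{1\}\cup\{\CalC_k,\CalS_k\colon k\in\Z^d_>\},\qquad \CalC_k(x):=\CalC(k\cdot x),\quad \CalS_k(x):=\CalS(k\cdot x).
\]
By \cite{DD} for $d=1$ and \cite{SV} in general, $\cR_d$ is a Riesz basis of $L_2([0,1]^d)$ with constants independent of $d$.
Thus every $f\in L_2([0,1]^d)$ has a unique expansion
\begin{equation}\label{eq:exp}
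f=\alpha_0+\sum_{k\in\Z^d_>}\bigl[\alpha_k\CalC_k+\beta_k\CalS_k\bigr],\qquad
\|f\|_2^2\asymp\alpha_0^2+\sum_{k\in\Z^d_>}(\alpha_k^2+\beta_k^2),
\end{equation}
with absolute constants. Schneider, Ullrich, and Vyb\'\i ral \cite{SUV} considered the spaces $W^s=W^s([0,1]^d)$ of real periodic functions with
\[
\|f\|_{W^s}^2:=|\hat f(0)|^2+\sum_{m\in\Z^d\setminus\{0\}}\|m\|_2^{2s}\,|\hat f(m)|^2<\infty .
\]
They showed that $\cR_d$, once normalized, is a Riesz basis of $W^s$ for $0\le s<1$, again uniformly in $d$.
Truncating \eqref{eq:exp} to $\|k\|_2\le R$ then gives a network with $L_2$-error at most $C_sR^{-s}\|f\|_{W^s}$.

The functions $\CalC_k$ and $\CalS_k$ lie in $W^s$ exactly when $s<3/2$. For $1\le s<3/2$, a range which includes the energy space $W^1$,
the Riesz property was conjectured to fail in \cite[Remark~1]{SUV}. It does fail, as one can read off from the
criterion of Hedenmalm, Lindqvist, and Seip \cite[Theorem~5.2]{HLS}. But this rules out only \emph{unconditional} convergence of \eqref{eq:exp},
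and it leaves the following question.

\begin{quote}
\emph{Can $\cR_d$ be ordered so that it is a basis of $W^s$ for $1\le s<3/2$? If so, can the partial sums still approximate at the optimal rate?}
\end{quote}

The main aim of this paper is to answer both parts affirmatively. For every $\theta>1$ we find a permutation $\tau$ of $\N$ with
\begin{equation}\label{eq:tau}
n/\theta\le\tau(n)\le n^\theta,\qquad n\in\N,
\end{equation}
and apply it to the frequencies on each ray of $\Z^d_>$. The result is a Schauder basis of all the spaces $W^s$ with $0\le s<3/2$ at once,
with constants independent of $d$. Its partial sums attain the order of the Kolmogorov widths, and the expansion
becomes unconditional when its terms are grouped into fixed finite blocks, see Theorem~\ref{thm:main}.
The same holds for a classical family of dilation systems that goes back to Wintner \cite{W}, see Corollary~\ref{cor:dil}.

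Our second aim is to measure the failure of the natural order. Theorem~\ref{thm:natural} determines how much is lost by using only
the frequencies $\|k\|_2\le R$. It shows that $\theta=1$ is not admissible in \eqref{eq:tau}, and that $n^\theta$ cannot be replaced by a multiple of $n$.

Let us indicate where the two thresholds come from. In $W^s$, a dilation by an odd prime $p$ couples the elements of $\cR_d$ with strength $p^{s-2}$.
The Riesz property needs these numbers to be summable, which means $s<1$. They are \emph{square} summable for $s<3/2$.
We replace the size of an integer by a slightly smaller quantity, obtained by counting its prime factors with repeated rounding.
For cut-offs in this quantity, the contributions of different primes add up in squares, apart from logarithmic factors.

Section~\ref{sec:seq} carries out this construction for sequences. In Section~\ref{sec:Sob} we transfer it to Sobolev spaces
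and treat the natural order. Section~\ref{sec:ANN} contains the application to ANNs, and Section~\ref{sec:disc} compares our results and methods with earlier work.

\section{Schauder bases of dilated sequences}\label{sec:seq}

Throughout, $p$ denotes a prime, $\nu_p(k)$ is the exponent of $p$ in $k$, $\Omega(k):=\sum_p\nu_p(k)$, and $\mu$ is the M\"obius function.
Let $a\colon\N\to\C$ be completely multiplicative, i.e., $a_1=1$ and $a_{jk}=a_ja_k$, and assume that
\begin{equation}\label{eq:a}
|a_p|\le p^{-\sigma}\quad\text{for all $p$, where }\sigma>1/2 .
\end{equation}
With the canonical basis $(e_k)$ of $\ell_2=\ell_2(\N)$, we define
\begin{equation}\label{eq:u}
u_k:=\sum_{j=1}^\infty a_je_{jk}\qquad\text{and}\qquad u_k^*(b):=\sum_{j\mid k}\mu(j)\,a_j\,b_{k/j},\quad b\in\ell_2 .
\end{equation}
M\"obius inversion shows that the functionals $u_k^*$ are biorthogonal to the vectors $u_k$. The latter span a dense subspace.
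Indeed, if $Q$ is the product of the primes up to $y$, then
\[
\sum_{j\mid Q}\mu(j)a_ju_{jk}=\sum_{\gcd(j,Q)=1}a_je_{jk}\longrightarrow e_k\qquad\text{as }y\to\infty .
\]
This section is devoted to the following result.

\begin{thm}\label{thm:seq}
For every $\theta>1$ there are a permutation $\tau$ of $\N$ satisfying \eqref{eq:tau} and a partition of $\N$ into finite intervals $J_1,J_2,\dots$
with the following property. For every completely multiplicative $a$ with \eqref{eq:a}, the sequence $(u_{\tau(n)})_{n=1}^\infty$ is a Schauder basis of $\ell_2$.
Its partial sum operators have norm at most $C$, and every $b=\sum_nc_nu_{\tau(n)}$ satisfies
\begin{equation}\label{eq:par}
C^{-1}\|b\|_2^2\le\sum_{i=1}^\infty\Bigl\|\sum_{n\in J_i}c_nu_{\tau(n)}\Bigr\|_2^2\le C\,\|b\|_2^2 .
\end{equation}
The constant $C$ depends only on $\sigma$ and $\theta$.
\end{thm}

\subsection{Multipliers and the lexicographic order}

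For a finitely supported sequence $c$ put $\|c\|_a:=\|\sum_kc_ku_k\|_2$. For a bounded function $F\colon\N\to\C$, acting by pointwise multiplication, let
\[
\|F\|_\cM:=\sup\{\|Fc\|_a\colon \|c\|_a\le1\}\in[0,\infty].
\]
This quantity is subadditive and submultiplicative. Since the $u_k$ are linearly independent and complete, an enumeration of them is a Schauder basis
if and only if the indicator functions of its initial segments are uniformly bounded in $\|\cdot\|_\cM$.

It is enough to deal with finitely many primes at a time. For a finite set $P$ of primes, let $\N_P$ consist of the positive integers with all prime factors in $P$.
We identify $\ell_2(\N_P)$ with the tensor product $\bigotimes_{p\in P}\ell_2(\N_0)$. On this space the shifts $D_pe_k:=e_{pk}$, $p\in P$, are isometries, and
\[
T_P:=\prod_{p\in P}(I-a_pD_p)^{-1}
\]
is bounded and invertible. If $c$ is supported in $\N_P$, then $\sum_kc_ku_k$ is the sum of the dilates of $a_jT_Pc$ by $j$, where $j$ runs over the integers without
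prime factors in $P$. These dilates have disjoint supports, so $\|c\|_a^2=\|T_Pc\|_2^2\prod_{p\notin P}(1-|a_p|^2)^{-1}$. Consequently,
\begin{equation}\label{eq:loc}
\|F\|_\cM=\sup_P\|T_PFT_P^{-1}\|,
\end{equation}
and the norms on the right increase with $P$. We regard a function $F$ on $\N_P$ also as a function on $\N$ which ignores the primes outside $P$.
For such a function, enlarging $P$ only tensors the operator with the identity, and hence $\|F\|_\cM=\|T_PFT_P^{-1}\|$.

We write $k\prec m$ if $k\ne m$ and $\nu_p(k)<\nu_p(m)$ for the largest prime $p$ at which the exponents differ. This total order will be used to break ties.

\begin{lem}\label{lem:lex}
For every $m\in\N$,
\[
\|\one_{\{k\colon k\prec m\}}\|_\cM^2\le4\prod_p\frac{1+3|a_p|^2}{1-|a_p|^2}.
\]
\end{lem}

\begin{proof}
We use \eqref{eq:loc} and add the primes to $P$ in increasing order. Let $S$ be the operator $T_PFT_P^{-1}$, where $F$ is the indicator function of those
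$k\in\N_P$ which precede $\prod_{p\in P}p^{\nu_p(m)}$. For $P=\emptyset$ we have $S=0$. Suppose that $\|S\|\le q$ with $q\ge2$,
let $p$ be the next prime, and let $S'$ be the operator belonging to $P\cup\{p\}$. It suffices to show that
\begin{equation}\label{eq:lexstep}
\|S'\|^2\le q^2\,\frac{1+3|a_p|^2}{1-|a_p|^2}.
\end{equation}
Put $l:=\nu_p(m)$. We write a vector as $y=(y_\nu)_{\nu\ge0}$ with $y_\nu\in\ell_2(\N_P)$, according to the exponent of $p$, and set $y_{-1}:=0$.
To compute $S'y$, we form the differences $y_\nu-a_py_{\nu-1}$, apply $I$, $S$, or $0$ to them for $\nu<l$, $\nu=l$, or $\nu>l$, respectively,
and then apply $(I-a_pD_p)^{-1}$. This gives
\begin{equation}\label{eq:S'}
(S'y)_\nu=\begin{cases}y_\nu,&\nu<l,\\ a_p^{\nu-l}\bigl(Sy_l+a_p(I-S)y_{l-1}\bigr),&\nu\ge l.\end{cases}
\end{equation}
Since $\|I-S\|\le3q/2$, the Cauchy--Schwarz inequality yields
\[
\|Sy_l+a_p(I-S)y_{l-1}\|^2\le q^2(1+3|a_p|^2)\bigl(\|y_l\|^2+\tfrac34\|y_{l-1}\|^2\bigr).
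\]
We sum the geometric series over $\nu\ge l$ and use $1\le q^2/4$ for the terms with $\nu<l$. This proves \eqref{eq:lexstep}.
\end{proof}

\begin{rem}\label{rem:slow}
Lemma~\ref{lem:lex} already produces a basis, even for an arbitrary completely multiplicative $a\in\ell_2$.
Formula \eqref{eq:S'} with $S=I$ gives $\|\one_{\{\nu_p\le l\}}\|_\cM^2\le(1-|a_p|^2)^{-1}$. So the indicator function $F_n$ of the divisors of $n!$
satisfies $\|F_n\|_\cM\le\|a\|_2$. Order the integers $k$ by the least $n$ with $k\mid n!$, and then by $\prec$. The initial segments have indicator functions
$F_{n-1}+(F_n-F_{n-1})\one_{\{k\prec m\}}$, which are uniformly bounded. In this order, however, the $r$-th prime comes after at least $2^{r-1}$ other integers,
and the partial sums approximate very poorly. The rest of the section is needed to achieve \eqref{eq:tau}.
\end{rem}

\subsection{Counting prime factors approximately}

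The exact number of prime factors gives a bad multiplier: for $F=(-1)^\Omega$ on $\N_P$ one finds $\|F\|_\cM=\prod_{p\in P}\frac{1+|a_p|}{1-|a_p|}$,
which is governed by $\sum_{p\in P}|a_p|$. We now build substitutes for $\Omega$ that are governed by $\sum_{p\in P}|a_p|^2$.

\begin{dfn}
A \emph{counter} on $P$ is a function $g\colon\N_P\to\N_0$, together with a height and a weight $\delta(g)\ge0$, obtained by the following rules.
The function $0$ is a counter on $\emptyset$ of weight $0$, and $\nu_p$ is a counter on $\{p\}$ of weight $|a_p|$. Both have height $0$.
If $g_1,g_2$ are counters on disjoint sets $P_1,P_2$ with weights $\delta_1,\delta_2$, then the following are counters on $P_1\cup P_2$:
\begin{align*}
\text{(M)}\quad g&=\max(g_1,g_2), & \delta(g)^2&=\delta_1^2+\delta_2^2,\\
\text{(A)}\quad g&=\lfloor g_1/2\rfloor+\lfloor g_2/2\rfloor, & \delta(g)^2&=\delta_1^2+\delta_2^2,\\
\text{(S)}\quad g&=g_1+g_2, & \delta(g)^2&=2(\delta_1^2+\delta_2^2).
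\end{align*}
Their height is one more than the larger of the heights of $g_1$ and $g_2$.
\end{dfn}

Every counter vanishes at $k=1$. The essential point of the next lemma is that the rounded average (A) is as cheap as the maximum (M).

\begin{lem}\label{lem:counter}
Let $g$ be a counter of height at most $h$ and of weight $\delta\le\frac1{20(h+1)}$. Then $\|z^g\|_\cM\le e^{3\delta}$ for every $z\in\C$ with $|z|=1$.
\end{lem}

\begin{proof}
Let $g$ be a counter on $P$. We say that a bounded operator on $\ell_2(\N_P)$ \emph{preserves} $g$ if, for every $t$, it maps sequences supported in $\{g=t\}$
to sequences supported in $\{g=t\}$. It \emph{raises} $g$ if it maps them to sequences supported in $\{g=t+1\}$. We show by induction on $h$ that
\begin{equation}\label{eq:fact}
T_P=(I+U+E)B,\qquad\|U\|\le\delta,\qquad\|E\|\le5(h+1)\delta^2,
\end{equation}
where $U$ raises $g$, and $B$ is invertible and preserves $g$. No bound on $B$ is needed.

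For $P=\emptyset$ we take $U=E=0$ and $B=I$. For $g=\nu_p$ we take $U=a_pD_p$, $E=a_p^2D_p^2(I-a_pD_p)^{-1}$, and $B=I$.
Now let $g=\phi(g_1,g_2)$, where $\phi$ is one of the three rules and $g_1,g_2$ have height at most $h-1$.

\emph{Step 1.} As $\delta_1^2+\delta_2^2\le\delta^2$, the induction hypothesis gives $T_{P_i}=(I+U_i+E_i)B_i$ with $\|E_i\|\le5h\delta_i^2\le\delta_i/4$.
We let these operators act on their respective factors of $\ell_2(\N_{P_1})\otimes\ell_2(\N_{P_2})$. Then
\[
T_P=(I+U_1+U_2+E')B_1B_2,\qquad E':=E_1+E_2+(U_1+E_1)(U_2+E_2),
\]
and $\|E'\|\le5h\delta^2+\frac{25}{16}\delta_1\delta_2\le(5h+1)\delta^2$. The operator $B_1B_2$ preserves both $g_1$ and $g_2$, and hence $g$.

Each $U_i$ raises $g_i$ and preserves the other counter. Increasing one argument of $\phi$ by one increases its value by zero or one.
Let $\Pi_1$ be the coordinate projection onto the set where $\phi(g_1+1,g_2)=g+1$, and $\Pi_2$ the one onto the set where $\phi(g_1,g_2+1)=g+1$. Then
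\[
U:=U_1\Pi_1+U_2\Pi_2\quad\text{raises }g,\qquad K:=U_1(I-\Pi_1)+U_2(I-\Pi_2)\quad\text{preserves }g,
\]
and $\|K\|\le\delta_1+\delta_2\le2\delta$.

\emph{Step 2.} We claim that $\|U\|\le\delta$. For (S), this follows from $\delta_1+\delta_2\le\delta$.
For (M), the ranges of $U_1\Pi_1$ and $U_2\Pi_2$ are supported in the disjoint sets $\{g_1>g_2\}$ and $\{g_2>g_1\}$, so that $\|U\|^2\le\delta_1^2+\delta_2^2$.

For (A), $\Pi_i$ is the projection onto the set where $g_i$ is odd. We split $y=y_{00}+y_{01}+y_{10}+y_{11}$ according to the parities of $(g_1,g_2)$ and obtain
\[
Uy=(U_1y_{10}+U_2y_{01})+U_1y_{11}+U_2y_{11}.
\]
The three summands are supported in the parity classes $00$, $01$, and $10$, respectively. Therefore
\[
\|Uy\|^2\le(\delta_1\|y_{10}\|+\delta_2\|y_{01}\|)^2+(\delta_1^2+\delta_2^2)\|y_{11}\|^2\le(\delta_1^2+\delta_2^2)\|y\|^2 .
\]

\emph{Step 3.} We move $K$ into the factor that preserves $g$. With $E:=(E'-UK)(I+K)^{-1}$ we have
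$I+U+K+E'=(I+U+E)(I+K)$ and
\[
\|E\|\le\frac{(5h+3)\delta^2}{1-2\delta}\le5(h+1)\delta^2,
\]
because $10(h+1)\delta\le2$. This proves \eqref{eq:fact} with $B:=(I+K)B_1B_2$.

\emph{Step 4.} Since $B$ commutes with $z^g$, we get $T_Pz^gT_P^{-1}=(I+U+E)z^g(I+U+E)^{-1}$. As $\|U+E\|\le5\delta/4\le1/16$, the norm of this operator is at most
$(1+5\delta/4)/(1-5\delta/4)\le e^{3\delta}$.
\end{proof}

Repeated use of (A) counts prime factors up to an additive error, which is too large for integers with few prime factors.
To get a small \emph{relative} error for all integers, we first distribute the primes into a suitable number of groups.

\begin{lem}\label{lem:approx}
Let $n\ge2$ and let $P$ be a set of at most $2^n$ primes. There are a family $\cG$ of at most $3n^3$ counters on $P$ and positive numbers $(\lambda_g)_{g\in\cG}$,
constructed independently of $a$, such that
\begin{equation}\label{eq:approx}
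\Bigl(1-\frac2n\Bigr)\Omega(k)\le\max_{g\in\cG}\lambda_g\,g(k)\le\Omega(k),\qquad k\in\N_P .
\end{equation}
Every $g\in\cG$ has height at most $5n$ and weight $\delta(g)\le14\,n^{3/2}\bigl(\sum_{p\in P}|a_p|^2\bigr)^{1/2}$.
\end{lem}

\begin{proof}
Put $r:=n(n+2)$. For each $J\in\{1,2,4,\dots,2^n\}$ we construct $r$ counters, which makes $(n+1)r\le3n^3$ in total.
Given $J$, let $b$ be the integer with $6nJ\le2^b<12nJ$. Note that $b\le4n$.

\emph{Step 1.} There are maps $H_1,\dots,H_r\colon P\to\{1,\dots,2^b\}$ with
\begin{equation}\label{eq:hash}
\frac1r\sum_{t=1}^r\#H_t(X)\ge\Bigl(1-\frac1n\Bigr)\#X\qquad\text{for all }X\subset P\text{ with }\#X\le J .
\end{equation}
To see this, choose all values independently and uniformly at random. Fix $X$ with $1\le j:=\#X\le J$ and reveal the $rj$ values $H_t(p)$, $p\in X$, one at a time.
Conditionally on the past, a value repeats an earlier value of the same map with probability at most $j/2^b\le1/(6n)$.
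If \eqref{eq:hash} fails for $X$, there are at least $l:=rj/n=(n+2)j$ repetitions. This has probability at most
\[
\binom{rj}{l}(6n)^{-l}\le(e/6)^l\le2^{-(n+2)j}.
\]
There are at most $2^{nj}$ sets of size $j$, and $\sum_{j\ge1}4^{-j}<1$. So suitable maps exist.

\emph{Step 2.} Fix $t$. For $1\le i\le2^b$ let $m_i:=\max\{\nu_p\colon H_t(p)=i\}$, where an empty maximum is $0$.
These are counters of height at most $n$ on disjoint sets, built with (M) alone. We place them at the leaves of a complete binary tree of height $b$.
On the lowest
\[
b_0:=\min\bigl\{b,\lceil\log_2(24n^2b)\rceil\bigr\}
\]
levels we apply (S), and on the remaining $b_1:=b-b_0$ levels we apply (A). Let $g$ be the counter at the root, and put $\lambda_g:=2^{b_1}$.
Its height is at most $n+b\le5n$. Moreover, $\delta(g)^2=2^{b_0}\sum_{p\in P}|a_p|^2$ and $2^{b_0}\le48n^2b\le14^2n^3$.

The result of (A) lies between $(g_1+g_2)/2-1$ and $(g_1+g_2)/2$. By induction over the levels,
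\begin{equation}\label{eq:round}
0\le\sum_im_i-\lambda_g\,g\le b_12^{b_1}\le\frac J{2n}.
\end{equation}
The last inequality is trivial for $b_1=0$, and otherwise it follows from $2^{b_1}\le12nJ/(24n^2b)$.

\emph{Step 3.} Since $\sum_im_i\le\Omega$, the upper bound in \eqref{eq:approx} follows from \eqref{eq:round}.
For the lower bound, let $k\ne1$ and $X_\nu:=\{p\colon\nu_p(k)\ge\nu\}$, and choose $J$ with $J/2<\#X_1\le J$. We have
\[
\Omega(k)=\sum_{\nu\ge1}\#X_\nu\qquad\text{and}\qquad\sum_im_i(k)=\sum_{\nu\ge1}\#H_t(X_\nu).
\]
By \eqref{eq:hash}, the second quantity is at least $(1-1/n)\Omega(k)$ on average over $t$, and hence for some $t$.
The error in \eqref{eq:round} is at most $\#X_1/n\le\Omega(k)/n$.
\end{proof}

\subsection{Construction of the permutation}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
\emph{Step 1.} We define a substitute $\rho(k)$ for the size of $k$. Let $M\ge28$ be a number with $1-7/M\ge1/\theta$, to be fixed in Step~2 in terms of $\theta$ only. We split the primes into the sets
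\[
P_n:=\{p\colon n-1<M\log^2p\le n\},\qquad n\ge3 .
\]
Then $\#P_n\le e^{\sqrt{n/M}}\le2^n$. Let $\cG_n$ be the family given by Lemma~\ref{lem:approx} for $P_n$, and put
\[
\log\rho(k):=\sum_{n\ge3}\sqrt{\frac{n-1}M}\;\max_{g\in\cG_n}\lambda_g\,g(k).
\]
For each $k$ only finitely many terms are non-zero. If $p\in P_n$, then $\sqrt{(n-1)/M}$ lies between $(1-1/n)\log p$ and $\log p$, and
\[
\Bigl(1-\frac2n\Bigr)\Bigl(1-\frac1n\Bigr)\log p\ge\log p-\frac3{M\log p}.
\]
Let $w$ be the completely multiplicative function with $w(p)=\exp(3/(M\log p))$. We have $w(p)\le p^{7/M}$, and \eqref{eq:approx} gives
\begin{equation}\label{eq:rho}
k^{1/\theta}\le k/w(k)\le\rho(k)\le k .
\end{equation}

\emph{Step 2.} We show that, for $M$ large enough,
\begin{equation}\label{eq:count}
\#\{k\colon\rho(k)\le x\}\le\theta x\qquad\text{for all }x>0 .
\end{equation}
Write $w(k)^2=\sum_{j\mid k}\psi(j)$. The function $\psi$ is multiplicative with $\psi(p^\nu)=w(p)^{2\nu}-w(p)^{2\nu-2}\ge0$. Hence, for all $X>0$,
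\[
\sum_{k\le X}\bigl(w(k)^2-1\bigr)\le X\sum_{j\ge2}\frac{\psi(j)}j=\eta X,\qquad
\eta:=\prod_p\Bigl(1+\frac{w(p)^2-1}{p-w(p)^2}\Bigr)-1 .
\]
Here $w(p)^2\le\sqrt p$ and $w(p)^2-1\le C/(M\log p)$ with an absolute constant $C$. Since $\sum_p1/(p\log p)$ converges, $\eta\to0$ as $M\to\infty$.
Put $q:=\sqrt\theta$. If $\rho(k)\le x$ and $q^ix<k\le q^{i+1}x$, then $w(k)>q^i$ by \eqref{eq:rho}. Thus
\[
\#\{k\colon\rho(k)\le x\}\le qx+\eta x\sum_{i=1}^\infty\frac{q^{i+1}}{q^{2i}-1},
\]
and \eqref{eq:count} holds once $\eta$ is small enough. From now on $M$ is fixed.

\emph{Step 3.} Let $\cG$ be the union of the families $\cG_n$. We say that $k$ and $l$ lie in the same \emph{block} if $g(k)=g(l)$ for all $g\in\cG$.
The function $\rho$ is constant on blocks, so the blocks are finite by \eqref{eq:count}. We claim that
\begin{equation}\label{eq:blocks}
C_1^{-2}\|c\|_a^2\le\sum_{\Lambda}\|\one_\Lambda c\|_a^2\le C_1^2\|c\|_a^2
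\end{equation}
for finitely supported $c$, where $\Lambda$ runs over the blocks and $C_1$ depends only on $\sigma$ and $\theta$.

For a family $z=(z_g)_{g\in\cG}$ of unimodular numbers, put $F_{z,n}:=\prod_{g\in\cG_n}z_g^{\,g}$ and $F_z:=\prod_nF_{z,n}$. We have
\[
A_n^2:=\sum_{p\in P_n}p^{-2\sigma}\le C_\sigma\exp\Bigl(-(2\sigma-1)\sqrt{(n-1)/M}\Bigr),
\]
so $A_n$ decays faster than any power of $n$. Therefore Lemma~\ref{lem:counter} applies to all $g\in\cG_n$ as soon as $n\ge n_0(\sigma,\theta)$, and it gives
\[
\|F_{z,n}\|_\cM\le\exp\bigl(3n^3\cdot3\cdot14n^{3/2}A_n\bigr).
\]
For $n<n_0$ we use the trivial bound
\[
\|F_{z,n}\|_\cM\le\|T_{P_n}\|\,\|T_{P_n}^{-1}\|\le\prod_{p\in P_n}\frac{1+p^{-\sigma}}{1-p^{-\sigma}}.
\]
The product $C_1$ of all these bounds is finite. On the support of $c$ only finitely many $F_{z,n}$ differ from $1$, and so $\|F_zc\|_a\le C_1\|c\|_a$.
Since $F_{\bar z}F_z=1$, also $\|c\|_a\le C_1\|F_zc\|_a$.

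Now let the $z_g$ be independent and uniformly distributed on the unit circle. The values of $F_z$ on different blocks are different monomials in $z$, and hence orthonormal.
So the expectation of $\|F_zc\|_a^2$ equals $\sum_\Lambda\|\one_\Lambda c\|_a^2$, and \eqref{eq:blocks} follows.
In particular, $\|\one_Y\|_\cM\le C_1^2$ for every union $Y$ of blocks.

\emph{Step 4.} We list the blocks in non-decreasing order of $\rho$, which is possible by \eqref{eq:count}, and we list the elements of each block according to $\prec$.
This defines $\tau$, and $J_i$ is the set of positions occupied by the $i$-th block. Neither depends on $a$ or $\sigma$.

Every initial segment has an indicator function of the form $\one_Y+\one_\Lambda\one_{\{k\prec m\}}$, where $Y$ is a union of blocks, $\Lambda$ is the next block, and $m\in\Lambda$.
Step~3 and Lemma~\ref{lem:lex} bound its $\cM$-norm in terms of $\sigma$ and $\theta$. Thus $(u_{\tau(n)})$ is a Schauder basis.
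Applying \eqref{eq:blocks} to the partial sums of $b$ over $J_1\cup\dots\cup J_i$ and letting $i\to\infty$, we get \eqref{eq:par}.

Finally, let $k=\tau(n)$. By \eqref{eq:count} and \eqref{eq:rho}, $n\le\theta\rho(k)\le\theta k$. On the other hand, every positive integer $l<\rho(k)$ has $\rho(l)\le l<\rho(k)$
and is listed before $k$. Hence $n\ge\rho(k)\ge k^{1/\theta}$. This proves \eqref{eq:tau}.
\end{proof}

Identifying $e_k$ with $\sqrt2\sin(\pi kx)$, we obtain a statement on systems of dilated functions.

\begin{cor}\label{cor:dil}
Let $\varphi(x)=\sum_{j\ge1}a_j\sin(\pi jx)$, where $a$ is completely multiplicative and satisfies \eqref{eq:a}.
Then $(\varphi(\tau(n)x))_{n=1}^\infty$ is a Schauder basis of $L_2([0,1])$. This applies to $a_j=j^{-\sigma}$ for every $\sigma>1/2$ and, up to constant factors,
to the square wave $\operatorname{sign}\sin(\pi x)$ and the sawtooth $x/2-\lfloor x/2\rfloor-1/2$.
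\end{cor}

\section{Schauder bases of Sobolev classes}\label{sec:Sob}

\subsection{The rearranged system}

Let $\cV_d$ be the set of those $v\in\Z^d_>$ whose entries have greatest common divisor $1$. Every element of $\Z^d_>$ is uniquely of the form $kv$ with $k\in\N$ and $v\in\cV_d$.
For a permutation $\tau$ of $\N$ and $f$ as in \eqref{eq:exp}, we put
\[
f_{v,n}:=\alpha_{\tau(n)v}\,\CalC_{\tau(n)v}+\beta_{\tau(n)v}\,\CalS_{\tau(n)v}
\qquad\text{and}\qquad
S^\tau_Rf:=\alpha_0+\sum_{(n,v)\colon n\|v\|_2\le R}f_{v,n}.
\]
If $\tau$ is the identity, this is the truncation used in \cite{SUV}. For every $\tau$, the number of elements of $\cR_d$ involved in $S_R^\tau$ is
\[
N(R,d):=\#\{k\in\Z^d\colon\|k\|_2\le R\}.
\]
We come to the main result.

\begin{thm}\label{thm:main}
Let $\theta>1$, and let $\tau$ and $(J_i)$ be as in Theorem~\ref{thm:seq}. For every $0\le s<3/2$ there is a constant $C$, depending only on $s$ and $\theta$,
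such that the following holds for all $d\in\N$.
\begin{enumerate}
\item[(i)] List the pairs $(n,v)\in\N\times\cV_d$ in non-decreasing order of $n\|v\|_2$. The function $1$, followed by $\CalC_{\tau(n)v},\CalS_{\tau(n)v}$ in this order,
is a Schauder basis of $W^s([0,1]^d)$ whose partial sum operators have norm at most $C$.
\item[(ii)] For all $f\in W^s$, $0\le t\le s$, and $R>0$,
\begin{equation}\label{eq:Jackson}
\|f-S_R^\tau f\|_{W^t}\le C\,R^{t-s}\,\|f\|_{W^s}.
\end{equation}
\item[(iii)] For all $f\in W^s$,
\[
C^{-1}\|f\|_{W^s}^2\le\alpha_0^2+\sum_{v\in\cV_d}\sum_{i=1}^\infty\Bigl\|\sum_{n\in J_i}f_{v,n}\Bigr\|_{W^s}^2\le C\,\|f\|_{W^s}^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1.} Let $\chi_0$ and $\chi_1$ be the principal and the non-principal Dirichlet character modulo $4$. The Fourier series of the triangle waves are
\[
\CalC(x)=\frac8{\pi^2}\sum_{j=1}^\infty\frac{\chi_0(j)}{j^2}\cos(2\pi jx),\qquad
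\CalS(x)=\frac8{\pi^2}\sum_{j=1}^\infty\frac{\chi_1(j)}{j^2}\sin(2\pi jx).
\]
The space $W^s$ is the orthogonal sum of the constants and of two copies of $\ell_2$ for each $v\in\cV_d$. The first copy has the orthonormal basis
$e_k=\sqrt2\,\|kv\|_2^{-s}\cos(2\pi kv\cdot x)$, $k\in\N$, and the second has the corresponding basis of sines. In the first copy,
\begin{equation}\label{eq:ident}
\CalC_{kv}=\frac{4\sqrt2}{\pi^2}\,\|kv\|_2^s\,u_k\qquad\text{with}\qquad a_j=\chi_0(j)\,j^{s-2}.
\end{equation}
The same formula holds for $\CalS_{kv}$ in the second copy, with $\chi_1$ in place of $\chi_0$.
Both sequences $a$ are real and completely multiplicative, and they satisfy \eqref{eq:a} with $\sigma=2-s>1/2$.

\emph{Step 2.} Each partial sum operator in (i) acts on every copy of $\ell_2$ either as zero or as a partial sum operator from Theorem~\ref{thm:seq}.
Together with completeness in each copy, this proves (i). The coefficients are those of \eqref{eq:exp}, since convergence in $W^s$ implies convergence in $L_2$.
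Summing \eqref{eq:par} over all copies gives (iii).

\emph{Step 3.} The remainder $f-S_R^\tau f$ is the sum of the $f_{v,n}$ with $n\|v\|_2>R$. The Fourier spectrum of such a term consists of non-zero multiples of $\tau(n)v$,
and $\|\tau(n)v\|_2>R/\theta$ by \eqref{eq:tau}. Hence
\[
\|f-S_R^\tau f\|_{W^t}\le(R/\theta)^{t-s}\,\|f-S_R^\tau f\|_{W^s},
\]
and (ii) follows from (i).
\end{proof}

\begin{rem}
The range of $s$ is the largest possible, because $\CalC_k\notin W^{3/2}$. The estimate \eqref{eq:Jackson} is optimal as well.
Indeed, let $R\ge1$. Any subspace of $W^t$ of dimension less than $N(R,d)$ is orthogonal in $W^t$ to some trigonometric polynomial $f\ne0$ with spectrum in $\{\|m\|_2\le R\}$.
The distance of this $f$ from the subspace is $\|f\|_{W^t}\ge R^{t-s}\|f\|_{W^s}$.
\end{rem}

\subsection{The natural order}

Let $V_R$ be the span of $1$ and of all $\CalC_k,\CalS_k$ with $\|k\|_2\le R$. The loss of these spaces against the optimal rate is
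\[
\Gamma_s(R,d):=R^s\sup_{\|f\|_{W^s}\le1}\ \inf_{g\in V_R}\|f-g\|_2 .
\]
By \cite{SUV}, it is bounded for $s<1$.

\begin{thm}\label{thm:natural}
Let $1\le s<3/2$. For all $d\in\N$ and $R\ge R_0(s)$, with constants depending only on $s$,
\[
\Gamma_1(R,d)\asymp\sqrt{\log\log R}\qquad\text{and}\qquad\log\Gamma_s(R,d)\asymp\frac{(\log R)^{s-1}}{\log\log R}\quad\text{if }s>1 .
\]
Consequently, if $\tau$ is any permutation with $\tau(n)\asymp n$, the operators $S_R^\tau$ are not uniformly bounded on $W^s$.
In particular, the basis of Theorem~\ref{thm:main} is conditional for these $s$.
\end{thm}

\begin{proof}
\emph{Step 1.} Put $\sigma:=2-s$ and let $\cQ$ be the set of odd square-free numbers. For $x>0$ define
\[
\gamma(x)^2:=\sup_{\|b\|_2\le1}\sum_{k>x}\Bigl(\frac xk\Bigr)^{2s}|(Ab)_k|^2,\qquad(Ab)_k:=\sum_{j\in\cQ,\ j\mid k}j^{-\sigma}b_{k/j}.
\]
By \eqref{eq:exp}, the squared distance of $f$ from $V_R$ is comparable to $\sum_{\|k\|_2>R}(\alpha_k^2+\beta_k^2)$.
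By \eqref{eq:ident}, $\alpha_{kv}$ and $\beta_{kv}$ are constant multiples of $\|kv\|_2^{-s}u_k^*(b)$, where $b$ is the component of $f$ in the respective copy of $\ell_2$.
The signs $\mu(j)\chi_i(j)$ in \eqref{eq:u} are removed by multiplying $b$ with the completely multiplicative function that equals $1$ at $2$ and $-\chi_i(p)$ at odd primes. Therefore
\[
\Gamma_s(R,d)\asymp\sup_{v\in\cV_d}\gamma(R/\|v\|_2).
\]
It remains to bound $\gamma(x)$ from above for $0<x\le R$, and $\gamma(R)$ from below.

\emph{Step 2.} For the upper bounds, put $y:=\log(x+16)>e$. Let first $s=1$. For $k>x$, the classical bound for the sum of divisors gives
$\sum_{j\mid k}1/j\le C\log\log(k+16)\le C(k/x)\log y$. By the Cauchy--Schwarz inequality,
\[
\sum_{k>x}\Bigl(\frac xk\Bigr)^2|(Ab)_k|^2\le C\log y\sum_{m}|b_m|^2\sum_{j>x/m}\frac{x}{mj^2}\le2C\log y\,\|b\|_2^2 .
\]
Now let $s>1$. Put $\Phi:=y^{1-\sigma}/\log y$ and $c_j:=\prod_{p\mid j}\min(p,y)^{-\sigma}$. By Chebyshev's estimates,
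$\sum_{p\le y}p^{-\sigma}\le C\Phi$ and $\sum_pp^{-2\sigma}/c_p\le C\Phi$. For $k>x$ it follows that
\[
\sum_{p\mid k}c_p\le C\Phi+y^{-\sigma}\frac{\log k}{\log y}\le(C+1)\Phi+\log(k/x).
\]
Using the Cauchy--Schwarz inequality again, we get
\[
|(Ab)_k|^2\le\prod_{p\mid k}(1+c_p)\sum_{j\in\cQ,\ j\mid k}\frac{j^{-2\sigma}}{c_j}|b_{k/j}|^2
\le e^{(C+1)\Phi}\,\frac kx\sum_{j\in\cQ,\ j\mid k}\frac{j^{-2\sigma}}{c_j}|b_{k/j}|^2 .
\]
Hence $\gamma(x)^2\le e^{(C+1)\Phi}\prod_p(1+p^{-2\sigma}/c_p)\le e^{(2C+1)\Phi}$.
As a function of $x$, $\Phi$ is bounded on bounded sets and eventually increasing, so both upper bounds follow.

\emph{Step 3.} We prove the lower bound for $s>1$. Let $y:=\frac12\log R$ and $Q:=\prod_{2<p\le y}p\le4^y\le R$, and let $b$ be the indicator function of the divisors of $Q$. Then
\[
\sum_{k\mid Q}(Ab)_k^2=\prod_{p\mid Q}\bigl(1+(1+p^{-\sigma})^2\bigr)\ge\|b\|_2^2\prod_{p\mid Q}(1+p^{-\sigma})\ge\|b\|_2^2\exp\Bigl(c\,\frac{y^{1-\sigma}}{\log y}\Bigr).
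\]
We sort the divisors $k$ by the integer $i\ge1$ with $R<2^ik\le2R$. One of these classes carries at least the fraction $1/(1+\log_2R)$ of the sum on the left.
Since $A$ commutes with dilation by $2^i$, we may test $\gamma(R)$ with the corresponding dilate of $b$. This gives
\[
\gamma(R)^2\ge\frac{4^{-s}}{1+\log_2R}\,\exp\Bigl(c\,\frac{y^{1-\sigma}}{\log y}\Bigr),
\]
as required.

\emph{Step 4.} For $s=1$ we cannot afford a factor $\log R$, and we test the adjoint instead. Let
\[
y:=\bigl\lfloor\tfrac12\sqrt{\log R}\bigr\rfloor,\qquad Q:=\prod_{p\le y}p^{\,y}\le4^{y^2}\le\sqrt R,\qquad r(k):=\gcd(k,Q).
\]
The function $r$ is $Q$-periodic with mean $\bar r=\prod_{p\le y}(1+y(1-1/p))$. Let $G$ be the $Q$-periodic set of those $m$ with $\nu_p(m)<y$ for all $p\le y$.
The mean of $r\one_G$ is
\[
\prod_{p\le y}y(1-1/p)\ge(1+2/y)^{-y}\,\bar r\ge e^{-2}\,\bar r .
\]
Put $c_k:=\sqrt{r(k)}$ for $R<k\le2R$ and $c_k:=0$ otherwise, so that $\|c\|_2^2\le2R\bar r$.
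If $m\in G$ and $j\le y$ is square-free, then $r(jm)=j\,r(m)$. Since $\cQ$ has positive density, there are absolute constants $t_0,c'>0$ such that
\[
(A^*c)_m=\sqrt{r(m)}\sum_{j\in\cQ,\ R/m<j\le2R/m}j^{-1/2}\ge c'\sqrt{r(m)R/m}
\]
for all $m\in G$ with $2R/y\le m\le R/t_0$. For large $R$, this range contains at least $\log y$ disjoint intervals $(X,2X]$, all with $X\ge Q$.
By periodicity, each of them contributes at least $c''R\bar r$ to $\|A^*c\|_2^2$. Therefore
\[
\gamma(R)^2\ge\frac{\|A^*c\|_2^2}{4\|c\|_2^2}\ge\frac{c''}8\log y\asymp\log\log R .
\]

\emph{Step 5.} Suppose that $n/\kappa\le\tau(n)\le\kappa n$ and that the $S_R^\tau$ are uniformly bounded on $W^s$.
Step~3 of the proof of Theorem~\ref{thm:main} then gives \eqref{eq:Jackson} with $t=0$. As $S_R^\tau f\in V_{\kappa R}$, the quantity $\Gamma_s(\kappa R,d)$ would be bounded in $R$, which is false.
\end{proof}

\begin{rem}
An inequality $\sum_k\|k\|_2^{2s}(\alpha_k^2+\beta_k^2)\le C\|f\|_{W^s}^2$ would make $\Gamma_s$ bounded. So Theorem~\ref{thm:natural} is a quantitative
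form of the conjecture in \cite[Remark~1]{SUV}.
\end{rem}

\section{Approximation of smoother functions by ANNs}\label{sec:ANN}

Let $\Upsilon_d^{W,L}$ be the set of functions on $[0,1]^d$ computed by feed-forward ReLU networks with $L$ hidden layers of width $W$.
We use the following fact from \cite[Lemma~5]{SUV}, see also \cite[Theorem~4.6]{SV}. If $I\subset\Z^d\setminus\{0\}$ is finite and non-empty, then
\begin{equation}\label{eq:net}
\alpha_0+\sum_{k\in I}\bigl[\alpha_k\CalC_k+\beta_k\CalS_k\bigr]\in\Upsilon_d^{W,L}
\quad\text{with}\quad W=4\,\#I,\quad L\le4+\log_2\max_{k\in I}\|k\|_1 .
\end{equation}
Combined with \eqref{eq:Jackson}, this extends \cite[Theorem~7]{SUV} from $s<1$ to $s<3/2$. In higher dimensions we can go further,
by spending more terms on the few rays generated by short vectors.

\begin{thm}\label{thm:ANN}
For every $s>0$ there is a constant $C_s\ge1$ such that the following holds for all integers $d>2s/3$ and all $0<\eps<1$.
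Let $R:=(C_s/\eps)^{1/s}$. There is a set $I\subset\Z^d_>$ such that, for every $f\in W^s([0,1]^d)$, the part $\cN$ of \eqref{eq:exp} with indices in $\{0\}\cup I$ satisfies
$\|f-\cN\|_2\le\eps\|f\|_{W^s}$ and belongs to $\Upsilon_d^{W,L}$ with
\[
W\le C_s\,N(R,d)\qquad\text{and}\qquad L\le4+(2+2s)\log_2R .
\]
\end{thm}

\begin{proof}
Let $D:=\lfloor2s/3\rfloor+1\le d$. If $D=1$, put $\kappa:=1$. Otherwise fix $\kappa\in(2s/3,D)$. In both cases $1\le\kappa\le1+s$ and $r:=s/\kappa<3/2$.
We take $\tau$ from Theorem~\ref{thm:seq} with $\theta=2$ and define
\[
I:=\{\tau(n)v\colon v\in\cV_d,\ n\le x_v\},\qquad x_v:=(R/\|v\|_2)^\kappa .
\]

\emph{Step 1.} Let $f_v$ be the part of $f$ with spectrum in the non-zero multiples of $v$. We apply \eqref{eq:Jackson} to $f_v$, with smoothness $r$ and radius $x_v\|v\|_2$.
Since $\|f_v\|_{W^r}\le\|v\|_2^{r-s}\|f_v\|_{W^s}$, we obtain
\[
\Bigl\|f_v-\sum_{n\le x_v}f_{v,n}\Bigr\|_2\le C\,x_v^{-r}\|v\|_2^{-s}\|f_v\|_{W^s}=C\,R^{-s}\|f_v\|_{W^s}.
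\]
Different rays are orthogonal, so $\|f-\cN\|_2\le CR^{-s}\|f\|_{W^s}$, where $C$ depends only on $s$.

\emph{Step 2.} We estimate $\#I$. If $D=1$, then $\#I\le N(R,d)$. Let $D\ge2$ and $1\le t\le R$, and put $l:=\lfloor R/((1+\sqrt D)t)\rfloor$.
If $l\ge1$, the points $lk+m$ with $k\in\Z^d$, $\|k\|_2\le t$, and $m\in\{0,\dots,l-1\}^D\times\{0\}^{d-D}$ are distinct and have norm at most $R$. Hence
\[
N(t,d)\le\bigl(2(1+\sqrt D)\,t/R\bigr)^D\,N(R,d),
\]
which is trivially true also for $l=0$. Since $\kappa<D$, summation over dyadic shells gives
\[
\#I\le\sum_{i\ge0\colon 2^i\le R}2^{(i+1)\kappa}\,N(2^{-i}R,d)\le C'\,N(R,d),
\]
where $C'$ depends only on $s$.

\emph{Step 3.} For $\tau(n)v\in I$ we have $\|\tau(n)v\|_1\le n^2\|v\|_2^2\le R^{2\kappa}$. The claim now follows from \eqref{eq:net}.
\end{proof}

\begin{rem}
The bound $3d/2$ cannot be increased for this dictionary. By \eqref{eq:u} and \eqref{eq:ident}, the non-zero coefficients of $\cos(2\pi x_1)$ in \eqref{eq:exp} have modulus $\pi^2/(8j^2)$, $j\in\cQ$.
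So its distance from the span of any $n$ elements of $\cR_d$ is at least $c\,n^{-3/2}$. An error of order $R^{-s}$ with $\mathcal O(R^d)$ terms therefore forces $s\le3d/2$.
We have not treated the endpoint.
\end{rem}

\section{Discussion}\label{sec:disc}

\subsection{The system $\cR_d$}

After \cite{DD,SV,SUV}, the system $\cR_d$ was shown in \cite{KLSV} to be a Schauder basis of $L_q([0,1]^d)$ for $1<q<\infty$.
Billner and Schneider \cite{BS} extended this to classes of generators with absolutely summable Fourier coefficients and obtained the Riesz bounds $2/3$ and $3/2$ for the normalized system in $L_2$.
These bounds are optimal by \cite{ACFS}. In all these results the system is the image of the trigonometric system under an isomorphism of the space in question.
In $W^s$ with $s\ge1$ there is no such isomorphism, by Theorem~\ref{thm:natural}. To our knowledge, Theorem~\ref{thm:main} is the first basis property of $\cR_d$ in this range.

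The networks of Theorem~\ref{thm:ANN} depend linearly on $f$, and the constants are independent of $d$.
For fixed $d$, smaller networks are available through bit extraction, at the price of a discontinuous choice of the weights \cite{S23,Y18}.

\subsection{Systems of dilated functions}

The completeness of the systems in Corollary~\ref{cor:dil} is classical, see \cite{W,HLS} and the survey \cite{Nik}.
By \cite[Theorem~5.2]{HLS}, the dilates of $\varphi$ form a Riesz basis of $L_2([0,1])$ if and only if $\sum_ja_jj^{-z}$ extends to an analytic function on $\operatorname{Re}z>0$ that is bounded
and bounded away from zero. This fails for the square wave, for the sawtooth, and for $a_j=j^{-\sigma}$ with $1/2<\sigma\le1$, so in these cases our bases are conditional.
Basis properties for generators that are trigonometric polynomials were studied in \cite{Mit}. We are not aware of an earlier result in which a dilation system
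becomes a basis through a rearrangement. Remark~\ref{rem:slow} shows that some order works for every generator with completely multiplicative coefficients.

The Gram matrices of the systems considered here are GCD matrices, see \cite{LS,ABS}. The order $(\log R)^{s-1}/\log\log R$ in Theorem~\ref{thm:natural} is familiar from
the norms of their truncations \cite{Hil}, and our test sequences follow the pattern introduced by G\'al \cite{Gal}.
For $s=1$, the operator $A$ truncated to the indices up to $R$ has norm of order $\log\log R$, cf.~\cite{Hil}. The square root in Theorem~\ref{thm:natural} appears because essentially only
the indices comparable to $R$ contribute to the error.

\subsection{The method}

Several ingredients have counterparts elsewhere. The order in Remark~\ref{rem:slow} is a version, with infinitely many factors, of the square ordering of tensor product bases \cite{GG}.
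The rule $\delta^2=\delta_1^2+\delta_2^2$ is the one by which spectral adversary bounds compose along AND--OR formulas in quantum query complexity, cf.~\cite{BaSa},
and this analogy guided the definition of the counters. Step~1 of Lemma~\ref{lem:approx} is the usual random construction of a lossless expander, see \cite{HLW}.
It is the only non-explicit step, and for each $n$ it can be replaced by a finite search.

We made no attempt to optimize the constants. For $s\ge1$, it would be interesting to know how fast the best basis constant grows as $\theta\to1$,
and whether a suitable order of the square waves also gives a basis of $L_q([0,1])$ for $q\ne2$.

\begin{thebibliography}{99}

\bibitem{ABS} C. Aistleitner, I. Berkes, and K. Seip. GCD sums from Poisson integrals and systems of dilated functions,
\emph{J. Eur. Math. Soc.} 17 (2015), 1517--1546.

\bibitem{ACFS} J. Antezana, D. Carando, T. Fern\'andez Vidal, and M. Scotti. Dilation systems with two generators and the optimal Riesz bounds
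of a basis of ReLU networks (2026), arXiv:2610.41154.

\bibitem{BaSa} H. Barnum and M. Saks. A lower bound on the quantum query complexity of read-once functions,
\emph{J. Comput. System Sci.} 69 (2004), 244--258.

\bibitem{BS} J. Billner and C. Schneider. Schauder and Riesz bases for higher-dimensional Lebesgue spaces inspired by ReLU neural networks (2026), arXiv:2610.14266.

\bibitem{DD} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks,
\emph{Constr. Approx.} 55 (2022), 127--172.

\bibitem{Gal} I. S. G\'al. A theorem concerning Diophantine approximations, \emph{Nieuw Arch. Wiskunde} 23 (1949), 13--38.

\bibitem{GG} B. R. Gelbaum and J. Gil de Lamadrid. Bases of tensor products of Banach spaces, \emph{Pacific J. Math.} 11 (1961), 1281--1286.

\bibitem{HLS} H. Hedenmalm, P. Lindqvist, and K. Seip. A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$,
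\emph{Duke Math. J.} 86 (1997), 1--37.

\bibitem{Hil} T. Hilberdink. An arithmetical mapping and applications to $\Omega$-results for the Riemann zeta function,
\emph{Acta Arith.} 139 (2009), 341--367.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006), 439--561.

\bibitem{KLSV} V. Kulbatov, J. Lang, C. Schneider, and J. Vyb\'\i ral. Bases of Lebesgue spaces formed by neural networks, preprint (2025).

\bibitem{LS} P. Lindqvist and K. Seip. Note on some greatest common divisor matrices, \emph{Acta Arith.} 84 (1998), 149--154.

\bibitem{Mit} B. Mityagin. Systems of dilated functions: completeness, minimality, basisness (2016), arXiv:1612.06791.

\bibitem{Nik} N. Nikolski. Dilated function systems: history, status report, and completeness via free polynomials (2026), arXiv:2612.00373.

\bibitem{SUV} C. Schneider, M. Ullrich, and J. Vyb\'\i ral. Nonlocal techniques for the analysis of deep ReLU neural network approximations (2025), arXiv:2504.04847.

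\bibitem{SV} C. Schneider and J. Vyb\'\i ral. A multivariate Riesz basis of ReLU neural networks, \emph{Appl. Comput. Harmon. Anal.} 68 (2024), 101605.

\bibitem{S23} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, \emph{J. Mach. Learn. Res.} 24 (2023), 1--52.

\bibitem{W} A. Wintner. Diophantine approximations and Hilbert's space, \emph{Amer. J. Math.} 66 (1944), 564--578.

\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks, Conference on Learning Theory,
\emph{Proc. Mach. Learn. Res.} 75 (2018), 639--649.

\end{thebibliography}
\end{document}
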